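# Transferring the Contamination Factor When the Detector Must Be Learned: Minimax Rates and Counting without Detecting

Claude

*Autonomous unpublished manuscript*

## Abstract

The contamination factor of a dataset, its proportion of anomalies, determines where a detector's scores are thresholded. It can be transferred from a source domain to a target domain when the scores of the normal examples have the same shape in both. Existing theory for this transfer assumes that the scores converge, although the detector is trained on the same contaminated data. We determine the minimax error of the whole problem, starting from raw features, when anomalies are the low-density examples. Suppose that the densities on $[0,1]^d$ are $s$-Hölder, $s\le1$, with constant $K^{s/d}$, and that each domain supplies $N$ examples. For $N\ge K^\alpha$ with $\alpha>1$, the minimax error is, up to constants,

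$$\max_{j\ge1}\ \bigl(K^{j-1}/N^{j}\bigr)^{\frac{sj}{2sj+d(j-1)}}.$$

Every term with $j\ge2$ dominates in some range, so the rate has infinitely many phase transitions. Consistent transfer is possible exactly when $N\ge K^{1-o(1)}$. In contrast, when $N=o(K)$ there are targets on which no detector ranks better than chance, even with labels. Anomalies can therefore be counted before they can be found.

## Introduction

An unsupervised anomaly detector ranks examples by how unusual they look. To raise alarms, a user must also decide how much of the ranking to flag. The usual choice is the *contamination factor*, the probability that an example is anomalous. Measuring it requires labels, which is costly when many related machines or sites are monitored. Perini, Vercruyssen, and Davis (2022) proposed to measure it in one domain and transfer it to the others. Their method, TrADe, trains a detector in each domain. It then cuts the target scores at the point where the part below the cut best resembles the normal source scores.

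However, their analysis begins after the detector has been trained. It assumes that the target score density converges uniformly to an ideal one, and it gives no rate. With many features, learning the ideal detector is itself expensive. This leaves two basic questions open. How much raw data does transfer need? And does it need a good detector at all?

We answer both questions for density-based anomalies. First, we reduce transfer to matching two smooth curves, and we estimate these curves without ranking the examples. Second, we prove that the resulting rate is optimal, even when the source is known exactly and has any prescribed regular shape. Third, we show that transfer remains consistent at sample sizes where every detector has an area under the ROC curve (AUC) tending to $1/2$.

## Related Work

One line of work estimates the proportion of anomalies. Perini, Bürkner, and Klami (2023) compute a posterior for it from an ensemble of scores. Mixture proportion estimation has guarantees when the normal law is known or can be sampled (Blanchard, Lee, and Scott 2010; Patra and Sen 2016; Zhu et al. 2023). Empirical-null methods allow a Gaussian null with unknown location and scale (Jin and Cai 2007; Kotekal and Gao 2024). In our setting the two normal laws may differ by an arbitrary rearrangement of the feature space. We take the shape assumption from Perini, Vercruyssen, and Davis (2022), and the density-level definition of anomalies from Steinwart, Hush, and Scovel (2005).

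A second line estimates smooth functionals $\int\psi(p)$. On a fixed Hölder ball the optimal rate is $N^{-1/2}\vee N^{-4s/(4s+d)}$ (Bickel and Ritov 1988; Birgé and Massart 1995; Kerkyacharian and Picard 1996). We borrow the expansion around a pilot estimate from this work, and truncated multiresolution U-statistics from Robins et al. (2008) and Tchetgen et al. (2008); see also Mukherjee, Tchetgen Tchetgen, and Robins (2015). The classical rate accounts for the terms $j=1,2$ of ours. To our knowledge, the remaining terms are new. Han et al. (2020) track the radius of the ball for entropy, where the rate is driven by the singularity at zero.

A third line concerns large alphabets. Collision counts, polynomial approximation and moment matching are standard there (Raskhodnikova et al. 2009; Acharya et al. 2017; Wu and Yang 2019), and we use all three. Kong and Valiant (2018) showed that the quality of the best linear predictor can be estimated before that predictor can be learned. Our lower bound has an additional difficulty: both hypotheses must have *exactly* the prescribed normal shape.

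## Preliminaries

Fix $d\ge1$, $s\in(0,1]$, $B\ge8$ and $\kappa\in(0,1/2]$, and put $\beta=s/d$. Constants $c,C>0$ may depend on these four parameters and may change from line to line. Further dependence is stated or shown by subscripts.

For $K\ge2$, let $\mathcal H_K$ be the set of probability densities $p\le B$ on $[0,1]^d$ with
$$|p(x)-p(y)|\le K^{\beta}\|x-y\|_\infty^s .$$
Such a density varies by at most $(K/k)^\beta$ on a cube of volume $1/k$. Thus $K$ is the number of cells needed to resolve $p$ to constant accuracy.

A *domain* is a pair $(p,\lambda)$. The ideal anomaly score of $x$ is $1/p(x)$, and $x$ is normal if this score is below $\lambda$. For $X\sim p$, the contamination factor is $\gamma=\mathbb P(\lambda p(X)\le1)$. The *shape* $\Sigma$ is the law of $1/(\lambda p(X))$ given that $X$ is normal. This is the $\lambda$cut distribution of the ideal score. A domain is *admissible* if
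$$p\in\mathcal H_K,\qquad \lambda\le B,\qquad \gamma\le\tfrac12,\qquad \Sigma([0,\tfrac12])\ge\kappa .$$
The last condition says that some normal examples score well below the threshold. We denote the source by $(p,\lambda^S)$ and the target by $(q,\lambda^T)$.

## Transferring the Contamination Factor from Raw Data

The task is the following.

**Given:** $n$ i.i.d. unlabeled source examples, an independent sample of $m$ i.i.d. unlabeled target examples, and $\gamma^S$;

**Estimate:** $\gamma^T$.

Both densities and both thresholds are unknown. We write $N=\min(n,m)$. The method has three ingredients: a smoothed score distribution for each domain, a rule that matches the two, and an estimator of each smoothed distribution.

### Smoothing the Score Distributions

**Definition 1.** A *ramp with leakage $\eta$* is a nondecreasing, 3-Lipschitz map $\phi:[0,B^2]\to[0,1]$ with $\phi(1)\le\eta$ and $\phi(2)\ge1/2$. The *score curve* of $p$ is
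$$F_p(v)=\int p(x)\,\phi(vp(x))\,dx,\qquad 0\le v\le B .$$

We use two kinds of ramp. The first is a fixed $C^\infty$ ramp $\phi_\infty$ that vanishes on $[0,5/4]$ and equals one on $[7/4,B^2]$. It has no leakage. The second is its Bernstein polynomial
$$\phi_D(y)=\mathbb E\,\phi_\infty\bigl(B^2\,\mathrm{Bin}(D,y/B^2)/D\bigr).$$
The derivative of $\phi_D$ is an average of difference quotients of $\phi_\infty$, so it lies in $[0,3]$. By Hoeffding's inequality, $\phi_D$ is a ramp with leakage $e^{-D/(8B^4)}$ whenever $D\ge6B^4$.

### Deriving the Target Contamination Factor by Matching Curves

If the shapes agree and there is no leakage, then $F_q(u\lambda^T)=\rho F_p(u\lambda^S)$ for all $u\in[0,1]$, where $\rho=(1-\gamma^T)/(1-\gamma^S)$. Given continuous estimates $\hat F_p,\hat F_q$, we therefore let $(\hat v,\hat w,\hat\rho)$ minimize
$$\max\Bigl\{\sup_{0\le u\le1}\bigl|\hat F_q(uw)-\rho\hat F_p(uv)\bigr|,\ \ \frac\kappa4-\hat F_p(v)\Bigr\}\tag{1}$$
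over $(v,w,\rho)\in[0,B]^2\times[\frac12,2]$. We output $\hat\gamma^T=1-\hat\rho\,(1-\gamma^S)$.

**Proposition 1.** *Suppose that both domains are admissible and that their shapes are within Kolmogorov distance $\tau$. For every ramp with leakage $\eta$,*
$$|\hat\gamma^T-\gamma^T|\le C\bigl(\tau+\eta+\|\hat F_p-F_p\|_\infty+\|\hat F_q-F_q\|_\infty\bigr),$$
*where $C$ depends only on $B$ and $\kappa$.*

The Appendix contains all deferred proofs.

### Estimating the Score Curves

For a polynomial ramp, $F_p$ is a combination of the integrals $\int p^j$. We estimate these by counting $j$-tuples of examples that share a small cell. For the smooth ramp, we expand $F_p$ around a histogram and split each term across resolutions. We keep a piece only when its size bound is at least the noise incurred by estimating it. Define
$$\theta_j=\frac{\beta j}{2\beta j+j-1},\qquad r_j=\Bigl(\frac{K^{j-1}}{N^j}\Bigr)^{\theta_j},\qquad r(N,K)=\sup_{j\ge1}r_j .$$

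**Proposition 2.** *From $N$ draws of $p$ one can construct continuous estimates $\hat F_p$ with the following properties, uniformly over $p\in\mathcal H_K$.*

*(a) For the ramp $\phi_\infty$, if $\alpha>1$, $K\ge K_\alpha$ and $N\ge K^\alpha$, then $\mathbb E\|\hat F_p-F_p\|_\infty\le C_\alpha\, r(N,K)$.*

*(b) For the ramp $\phi_D$ with $D$ fixed, if $N\to\infty$ and $K^D/N^{D+1}\to0$, then $\mathbb E\|\hat F_p-F_p\|_\infty\to0$.*

## Theoretical Minimax Analysis

The analysis uses two assumptions. Neither concerns a trained detector.

**Assumption 1.** Both domains are admissible.

**Assumption 2.** The two shapes are within Kolmogorov distance $\tau\in[0,1]$.

The case $\tau=0$ is the equal-shape assumption behind TrADe, applied to the ideal score. It holds, for example, if both domains contain anomalies and a bijection between the normal regions carries one normal law to the other while multiplying volumes by a constant. Indeed, the two densities are then proportional at corresponding points. By continuity, their infima over the normal regions are $1/\lambda^S$ and $1/\lambda^T$. This covers invertible affine maps and all volume-preserving maps.

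Let
$$R=\inf_{\hat\gamma}\ \sup\ \mathbb E|\hat\gamma-\gamma^T| ,$$
where the supremum is over pairs of domains satisfying both assumptions, and $\hat\gamma$ is any function of the two samples and $\gamma^S$.

Call a shape $\Sigma$ *regular* if $\Sigma([0,\frac12])\ge\kappa$ and, for some $\Lambda\in(2,B/2]$, it is supported on $[1/\Lambda,1]$ with a density bounded above and away from zero there. The main result is the following.

**Theorem 3.**

*(a) For every $\alpha>1$ there are constants such that, whenever $K\ge K_\alpha$ and $N\ge K^\alpha$,*
$$c_\alpha\bigl(\tau+r(N,K)\bigr)\le R\le C_\alpha\bigl(\tau+r(N,K)\bigr).$$

*(b) Let $\tau=0$, $K\to\infty$ and $\log N/\log K\to\alpha\in(0,1)$. Then, with $c,C$ independent of $\alpha$,*
$$e^{-C/(1-\alpha)}\le\liminf R\le\limsup R\le Ce^{-c/(1-\alpha)} .$$

*(c) Let $\tau=0$ and $N\to\infty$. Then $R\to0$ if and only if $\liminf\,\log N/\log K\ge1$.*

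*(d) For $\tau=0$, the lower bounds hold with $N=m$ even if the source is known exactly and has any prescribed regular shape. The constants then depend on that shape.*

The lower bounds need some notation. Fix a regular shape with density $\sigma$. Let $\mu(t)$ be proportional to $\sigma(1/t)t^{-3}$ on $(1,\Lambda]$ and zero elsewhere, with $\int\mu=1/2$. Put $I=\int t\mu(t)\,dt$.

The *value measure* of a function is the image of Lebesgue measure under it. We say that $f:[0,1]^d\to[\frac12,\Lambda]$ has *load* $\ell\in[1,2]$ if its value measure has density $\ell\mu$ on $(1,\infty)$. With $Z=\int f$, the domain $(f/Z,Z)$ then has normal region $\{f>1\}$, shape exactly $\Sigma$, and
$$1-\gamma=\ell I/Z\ge\tfrac12 .\tag{2}$$
The inequality holds because $\{f>1\}$ has volume at least $1/2$. This domain is admissible if the Hölder constant of $f$ is at most $K^\beta/2$.

**Lemma 4.** *Fix a regular shape. There is $c_0>0$, and for each $J\ge2$ there are $c_J,K_J>0$, with the following property. Suppose that $K\ge K_J$, $0<a\le1/(4J+8)$ and*
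$$N\le c_J\min\bigl\{Ka^{-1/\beta},\ (Ka^{-1/\beta})^{1-1/J}a^{-2}\bigr\}.\tag{3}$$
*Then there are $\varepsilon\in[(c_0Ja)^J,\frac1{100}]$ and random functions $f_-,f_+$ with loads $1$ and $1+\varepsilon$. They have the same nonrandom integral $Z$ and give admissible domains. The laws of $N$ draws from $f_-/Z$ and from $f_+/Z$ are within total variation $1/2$.*

*Proof of Theorem 3.* **Upper bounds.** For (a), combine Propositions 1 and 2(a). Propositions 1 and 2(b) give
$$\limsup R\le Ce^{-D/(8B^4)}$$
whenever $\tau=0$, $N\to\infty$ and $K^D/N^{D+1}\to0$. For $D<6B^4$ this bound is trivial after enlarging $C$. In (b) we take the largest integer $D<\alpha/(1-\alpha)$. Under the condition in (c), every $D$ is allowed.

**Confusable pairs.** An *$\varepsilon$-pair*, for $\varepsilon\le1/100$, consists of two random admissible domains of the form above such that:

- their contamination factors are nonrandom and satisfy $1-\gamma_+=(1+\varepsilon)(1-\gamma_-)$;
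- their $N$-samples are within total variation $1/2$.

We construct three such pairs.

(i) Let $g$ be the nonincreasing Lipschitz function on $[0,\infty)$ that equals $1$ on $[\frac12,\infty)$ and has value density $\mu$ above $1$. Then $f_\ell(x)=g(x_1/\ell)$ has load $\ell$ and integral $Z_\ell=\ell I+1-\ell/2$. The derivative of $\ell I/Z_\ell$ is $I/Z_\ell^2$, which is bounded above and away from zero. Moreover, $\|f_\ell-f_1\|_\infty\le C(\ell-1)$ and $f_\ell\ge1$. So the normalized densities have $\chi^2$-divergence at most $C(\ell-1)^2$. Taking $\ell=1+cN^{-1/2}$ gives a pair with $\varepsilon\asymp N^{-1/2}=r_1$.

(ii) In case (a), the supremum defining $r$ is attained at some $J\le J_\alpha$, by (6) in the Appendix. If $J=1$, use (i). Otherwise put $a_*=r_J^{1/J}\le1$ and $k_*=Ka_*^{-1/\beta}$. The definition of $r_J$ gives
$$k_*^{J-1}=N^Ja_*^{2J},\qquad\text{hence}\qquad (k_*/N)^{J-1}=Nr_J^2\ge1 .$$
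Both entries of the minimum in (3) are thus at least $N$ when $a=a_*$. Hence (3) holds for $a=c_\alpha a_*$ with $c_\alpha$ small. Lemma 4 gives a pair with $\varepsilon\ge c_\alpha' r$.

(iii) In case (b), take $J=\lfloor1/(1-\alpha)\rfloor+1$ and $a=1/(4J+8)$. Since $1-1/J>\alpha$, condition (3) eventually holds. Lemma 4 gives $\varepsilon\ge(c_0/8)^J$. Only $N\le K^{\alpha+o(1)}$ was used, so this pair also serves, along a subsequence, for the necessity in (c).

**From pairs to risk.** If two priors have target contamination factors $\Delta$ apart and data laws within total variation $1/2$, then every estimator has risk at least $\Delta/4$ under one of them.

If $N=m$, use the pair as the target and keep one source of shape $\Sigma$ fixed. By (2), $\Delta\ge\varepsilon/2$, so the risk is at least $\varepsilon/8$. This also proves (d).

If $N=n$, take $\mu$ constant on $(1,4]$ and use the pair as the source. Let the target density be $f_1/Z_1$ under both hypotheses. Under $+$, divide both the source threshold and the target threshold by the number $y>1$ that satisfies
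$$\Sigma([0,1/y])=\frac{16-y^2}{15}=\frac1{1+\varepsilon}.$$
The source and target shapes still agree under each hypothesis, and $\gamma^S$ is now the same under both. The values of $1-\gamma^T$ are $5/7$ and $5/(7(1+\varepsilon))$. Since $y<1.1$, the new shape gives $[0,\frac12]$ mass $(16-4y^2)/(16-y^2)>1/2$, so all domains are admissible. Again the risk is at least $\varepsilon/8$.

**The term $\tau$.** With the same $\mu$, take $p=q=f_1/Z_1$ and $\lambda^S=Z_1$. Compare $\lambda^T=Z_1$ with $\lambda^T=Z_1/y$, where $y=1+c\tau$. The target shape has distribution function $(16-y^2/z^2)_+/(16-y^2)$, which is Lipschitz in $y\in[1,1.1]$ uniformly in $z$. So Assumption 2 holds for small $c$. The data have the same law in both cases, while $\gamma^T$ changes by at least $c'\tau$. Taking the largest of the lower bounds completes the proof. $\square$

## Consequences

We use Theorem 3 to answer three questions, with $\tau=0$ throughout.

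**Q1. When does transfer attain the parametric rate?** Put $x=1/j$. The inequality $r_j\le\varepsilon$ is equivalent to
$$N\ge K^{1-x}\varepsilon^{-2x-x(1-x)/\beta}.$$
The logarithm of the right side is a concave quadratic in $x$, with vertex
$$x^*=\frac12+\beta-\frac{\beta\log K}{2\log(1/\varepsilon)} .$$
The dominant term is the one for which $1/j$ is closest to $x^*$. For fixed large $K$ and $N\to\infty$, only $j=1,2$ compete, and
$$R\asymp N^{-1/2}\vee N^{-4s/(4s+d)} .$$
The parametric rate is therefore attainable exactly when $d\le4s$.

**Q2. How does the error fall as data accumulate?** Let $N=K^\alpha$ and $K\to\infty$. For $\alpha<1$, the error stays bounded away from zero. For every $\alpha>1$, it is already $O(K^{-s/(2s+d)})$, because $\theta_j>\beta/(2\beta+1)$.

As $\alpha$ grows from $1$, the vertex $x^*$ sweeps $(0,\frac12+\beta)$, so every $j\ge2$ dominates in turn. Solving $r_j=r_{j+1}$ locates the transitions at
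$$\alpha_j=1+\frac1{2\beta j(j+1)+j^2-j-1},\qquad j\ge2,$$
and also at $\alpha_1$ if $\beta>1/4$. They accumulate at $\alpha=1$. For Lipschitz densities in ten dimensions they are approximately $1.455,\ 1.135,\ 1.067,\dots$

**Q3. Does transfer need a good detector?** It does not. For a learned score $\hat h$, let
$$\mathrm{AUC}(\hat h)=\mathbb P\bigl(\hat h(Y_1)>\hat h(Y_0)\bigr)+\tfrac12\mathbb P\bigl(\hat h(Y_1)=\hat h(Y_0)\bigr),$$
where $Y_1$ is a fresh target anomaly and $Y_0$ is a fresh normal target example. The ideal score has AUC one.

**Theorem 5.** *Fix a source with a regular shape, and fix $\gamma\in(0,1/(1+\Lambda)]$. If $m/K\to0$, there are random admissible targets with exactly this shape and with $\gamma^T\to\gamma$ on which every detector has*
$$\mathrm{AUC}(\hat h)\le\tfrac12+o(1).$$
*This holds even if the detector knows the source and the labels of all $m$ target examples. The probability includes the random target and the training data.*

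Now take $n=m=\lceil K/\log K\rceil$. By Theorem 3(c), the contamination factor is estimated consistently, uniformly over the whole class. That class contains the targets of Theorem 5, on which no ranking is asymptotically better than chance.

## Discussion and Conclusion

We determined the cost of transferring a contamination factor by shape when only raw features are available. The classical elbow for smooth functionals turns out to be one of infinitely many transitions. The $j$th regime corresponds to changes in the target that stay invisible until $j$ examples fall close together. The results also separate two tasks that score-based transfer ties together: estimating how many anomalies there are, and ranking them.

**Benefits and limitations.** The guarantees hold uniformly over normal shapes and degrade linearly when the shapes differ. They concern anomalies defined by a density level, a notion that depends on the feature representation (Le Lan and Dinh 2021) and excludes dense anomalous clusters. We treat only $s\le1$. The estimator uses the class parameters, the constants are large, and we ran no experiments. In the window $N=K^{1+o(1)}$ we prove consistency but no sharp rate.

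## Appendix

### Proof of Proposition 1

Write $F=F_p$ and $G=F_q$. Both are nondecreasing and $3B$-Lipschitz, and both are at most $\eta$ on $[0,1/B]$. Admissibility gives $F(\lambda^S)\ge\kappa/4$.

For $u\le1$, anomalies contribute at most $\eta$ to $F(u\lambda^S)$. Hence
$$0\le F(u\lambda^S)-(1-\gamma^S)\int\phi(u/z)\,\Sigma^S(dz)\le\eta ,$$
and likewise for the target. The integrand is monotone in $z$ with values in $[0,1]$, so the two integrals differ by at most $\tau$. For the true ratio $\rho$ we obtain
$$|G(u\lambda^T)-\rho F(u\lambda^S)|\le\tau+2\eta .$$

Let $e$ be the sum of the two estimation errors, and put $\delta=\tau+2\eta+4e$. We may assume $\delta\le\kappa/32$, since otherwise the claim is trivial. The objective (1) is at most $\tau+2\eta+2e$ at the true triple. Therefore both the true triple and the minimizer satisfy
$$\sup_{u\le1}|G(uw)-\rho F(uv)|\le\delta,\qquad F(v)\ge\kappa':=\kappa/8 .\tag{4}$$
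In particular $F(v)>\eta$ and $G(w)>\eta$, so $v,w>0$.

Name the two triples $(v_i,w_i,\rho_i)$, with $w_1\le w_2$. Apply (4) to the first at $u$ and to the second at $uw_1/w_2$. With $v_2'=v_2w_1/w_2$, this gives
$$|\rho_1F(uv_1)-\rho_2F(uv_2')|\le2\delta\qquad(0\le u\le1).$$
Let $b$ and $\zeta b$ be the larger and the smaller of $v_1,v_2'$. For one of the ratios $\vartheta\in\{\rho_1/\rho_2,\rho_2/\rho_1\}\subset[\frac14,4]$, we have
$$|F(\zeta z)-\vartheta F(z)|\le4\delta\quad(0\le z\le b),\qquad F(b)\ge\kappa' .\tag{5}$$
Since $|\hat\gamma^T-\gamma^T|\le|\rho_1-\rho_2|\le2|1-\vartheta|$, it suffices to prove $|1-\vartheta|\le C\delta$.

If $\vartheta\ge1$, monotonicity and (5) at $z=b$ give $(\vartheta-1)\kappa'\le4\delta$.

If $\vartheta<1$, we may suppose that $(1-\vartheta)\kappa'>8\delta$. Then
$$3B^2(1-\zeta)\ge F(b)-F(\zeta b)\ge(1-\vartheta)\kappa'/2 .$$
Put $i=\lceil2\log B/(1-\zeta)\rceil$. Then $\zeta^ib\le1/B$, and the last display gives $i(1-\vartheta)\le C$. Thus $\vartheta^i\ge e^{-4i(1-\vartheta)}\ge c$. Iterating (5) yields
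$$\eta\ge F(\zeta^ib)\ge c\kappa'-\frac{4\delta}{1-\vartheta}.$$
As $\eta\le\delta$, we conclude that $1-\vartheta\le5\delta/(c\kappa')$. $\square$

### Proof of Proposition 2

**Part (a).** Constants may depend on $\alpha$. Put
$$a=(K/N)^{\beta/(2\beta+1)},\qquad k=Na^2=Ka^{-1/\beta}\ge1 .$$
Since $N\ge K^\alpha$, we have $a\le N^{-c}$. Substitution shows that, for some integer $J_\alpha\ge2$,
$$r_j=a^jk^{-\theta_j},\qquad r_j\le a^j\le N^{-1/2}=r_1\quad\text{for all }j\ge J_\alpha .\tag{6}$$

We first estimate $T\psi=\int\psi(p)$ for a smooth $\psi$. Write $\|\psi\|=\max_{j\le J_\alpha}\sup_{[0,B]}|\psi^{(j)}|$. The estimator will be linear in $\psi$, so we may assume $\|\psi\|=1$.

*Step 1: expansion.* Let level $0$ be the coarsest dyadic partition with at least $k$ cubes. Its $t$th refinement, level $t$, has $k_t\asymp k2^{dt}$ cubes. Let $\Pi_t$ denote averaging over these cubes, and write $x\sim_t z$ if $x$ and $z$ lie in the same one. On each of them $p$ varies by at most $a_t=a2^{-st}$.

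Let $\hat p$ be the level-$0$ histogram of half the sample, clipped to $[0,B]$. Set
$$D_0=\Pi_0p-\hat p,\qquad D_t=\Pi_tp-\Pi_{t-1}p\quad(t\ge1).$$
Then $p-\hat p=\sum_tD_t$ and $|D_t|\le Wa_t$, where $W=2+|D_0|/a$ is constant on level-$0$ cubes. Each histogram count is binomial with mean at most $Ba^{-2}$. Binomial moment bounds therefore give $\sup_z\mathbb EW(z)^i\le C_i$ for every $i$.

By Taylor's formula, up to a remainder of expected size $Ca^{J_\alpha}\le Cr_1$,
$$T\psi=\int\psi(\hat p)+\sum_{1\le j<J_\alpha}\ \sum_{\mathbf t\in\mathbb N_0^j}T_{\mathbf t},\qquad T_{\mathbf t}=\int\frac{\psi^{(j)}(\hat p)}{j!}\prod_{i=1}^jD_{t_i}.\tag{7}$$

*Step 2: the estimator.* Put $G_0(z,x)=k_0\mathbf 1\{x\sim_0z\}$ and
$$G_t(z,x)=k_t\mathbf 1\{x\sim_tz\}-k_{t-1}\mathbf 1\{x\sim_{t-1}z\}\qquad(t\ge1).$$
Let $H_0=G_0-\hat p(z)$ and $H_t=G_t$ for $t\ge1$. Given $\hat p$, the mean of $H_t(z,X)$ is $D_t(z)$. Let $U_{\mathbf t}$ be the average, over ordered $j$-tuples of distinct examples from the other half of the sample, of
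$$\int\frac{\psi^{(j)}(\hat p(z))}{j!}\prod_{i=1}^jH_{t_i}(z,x_i)\,dz .$$
For a tuple of length $j$, define the size bound and the noise bound
$$A(\mathbf t)=a^j2^{-s\sum t_i},\qquad V(\mathbf t)=a^jk^{-1/2}2^{d(\sum t_i-\max t_i)/2}.$$
Call $\mathbf t$ *kept* if $V(\mathbf t)\le A(\mathbf t)$, that is, if
$$2s\max t_i+(d+2s)\Bigl(\sum t_i-\max t_i\Bigr)\le\log_2k .$$
There are finitely many kept tuples of each length. Every nonempty subtuple of a kept tuple is kept, since deleting an entry increases neither summand on the left.

We obtain $\hat T\psi$ from (7) by replacing $T_{\mathbf t}$ with $U_{\mathbf t}$ for kept tuples and with zero for the others. For $j=1$ and $t\ge1$, both $T_{(t)}$ and $U_{(t)}$ vanish, because $\hat p$ is constant on level-$0$ cubes.

*Step 3: the noise of one term.* Substitute $H_t=D_t+(H_t-D_t)$ and expand. This gives
$$U_{\mathbf t}-T_{\mathbf t}=\sum_{\emptyset\ne E\subseteq\{1,\dots,j\}}U_{\mathbf t,E},$$
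where, given $\hat p$, $U_{\mathbf t,E}$ is a completely degenerate U-statistic in the variables indexed by $E$. Its second moment is at most $CN^{-|E|}$ times that of its kernel.

Centering in each variable is an orthogonal projection. So we may bound the kernel with $G_{t_i}$ in place of $H_{t_i}-D_{t_i}$. Let $i_*\in E$ maximize $t_i$ over $E$. Dyadic cubes are nested, so integration over $z$ bounds this kernel in absolute value by
$$C\,W(x_{i_*})^j\prod_{i\notin E}a_{t_i}\prod_{i\in E\setminus\{i_*\}}k_{t_i}\mathbf 1\{x_i\sim_{(t_i-1)_+}x_{i_*}\}.$$
Given $x_{i_*}$, the indicators are independent and have probabilities at most $C/k_{t_i}$. Using $k/N=a^2$, we obtain
$$\bigl(\mathbb EU_{\mathbf t,E}^2\bigr)^{1/2}\le C\,A(\mathbf t_{E^c})\,V(\mathbf t_E),\tag{8}$$
where $A$ of the empty tuple is one. Also $\mathbb E|T_{\mathbf t}|\le CA(\mathbf t)$.

*Step 4: summation.* For $2\le j<J_\alpha$, we claim that
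$$\sum_{\mathbf t\in\mathbb N_0^j}\min\{A(\mathbf t),V(\mathbf t)\}\le Cr_j .\tag{9}$$
Fix the deficits $u_i=t_*-t_i\ge0$, where $t_*=\max t_i$, and put $u=\sum u_i$. Then
$$A=a^j2^{-s(jt_*-u)},\qquad V=a^jk^{-1/2}2^{d((j-1)t_*-u)/2}.$$
As $t_*$ grows, $A$ decreases geometrically and $V$ increases geometrically. The sum of their minimum over $t_*\in\mathbb Z$ is therefore at most $C$ times their common value at the real crossing point. That value is
$$V^{2\theta_j}A^{1-2\theta_j}=r_j\,2^{-\theta_jdu/j},$$
because this expression does not depend on $t_*$. Summing over the deficits proves (9).

The total error now has three parts.

- Dropped tuples have $A<V$, so by (9) they contribute at most $Cr$.
- For kept tuples and $|E|\ge2$, the subtuple $\mathbf t_E$ is kept, so $V(\mathbf t_E)$ is the minimum appearing in (9). The factors $A(\mathbf t_{E^c})$ have bounded sum. By (8), these terms contribute at most $Cr$.
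- For $|E|=1$ we have $V(\mathbf t_E)=N^{-1/2}$. When $j=1$, only $t=0$ contributes. When $j\ge2$, there are $O(\log N)$ kept singletons, and the factors $A(\mathbf t_{E^c})$ sum to $O(a)$. Since $a\log N\le C$, these terms contribute at most $Cr_1$.

Hence $\mathbb E|\hat T\psi-T\psi|\le Cr\|\psi\|$ for every smooth $\psi$.

Finally, let $\psi_v(y)=y\phi_\infty(vy)$ and $\hat F_p(v)=\hat T\psi_v$. The estimator is a finite linear combination of values of $\psi$ and its derivatives, and $\psi_0=0$. Therefore
$$\|\hat F_p-F_p\|_\infty\le\int_0^B\bigl|(\hat T-T)(\partial_v\psi_v)\bigr|\,dv .$$
Since $\|\partial_v\psi_v\|\le C$, taking expectations proves (a).

**Part (b).** It suffices to estimate $\int p^j$ for $2\le j\le D+1$. Take a regular grid of $k$ cubes. Use $k^{j-1}$ times the fraction of $j$-tuples of distinct examples that lie in a common cube.

The bias is at most $C_D(K/k)^\beta$. The conditional mean of the kernel given $i$ of its arguments has second moment at most $C_Dk^{i-1}$. So the variance is at most
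$$C_D\sum_{i=1}^j\frac{k^{i-1}}{N^i}\le C_D\Bigl(\frac1N+\frac{k^D}{N^{D+1}}\Bigr).$$
Both bounds tend to zero if $k/K\to\infty$ slowly enough. $\square$

### Proof of Lemma 4

We express the extra normal mass as a $J$th finite difference. We then hide that difference in the parity of $J$ random bits, as in Prouhet's classical construction of equal power sums. Constants may depend on the shape. Let $\mu_{\min}$ and $\mu_{\max}$ be positive lower and upper bounds for $\mu$ on $(1,\Lambda]$.

*Step 1: the difference equation.* Decrease $a$ by a factor of at most two so that $M=(\Lambda-1)/a$ is an integer. Condition (3) is preserved. Write $\nabla\chi(t)=\chi(t-a)-\chi(t)$, and define
$$\chi(t)=\varepsilon_0\mathbf 1\{t>1-Ja\}\sum_{l\ge0}\binom{l+J-1}{J-1}\mu\bigl(t+(J+l)a\bigr),\qquad \frac1{\varepsilon_0}=2\mu_{\max}\binom{M+J-1}{J}.$$
Only terms with $l<M$ contribute, so $0\le\chi\le1/2$. The function $\chi$ vanishes outside $(1-Ja,\Lambda-Ja]$. Its binomial coefficients are those of the series $(1-x)^{-J}$, and hence
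$$\nabla^J\chi=\varepsilon_0\,\mu\quad\text{on }(1,\infty).\tag{10}$$

For $1\le i\le M$, put
$$b_i=1+(i-J-2)a,\qquad \chi_i(t)=\chi(b_i+a+t)\mathbf 1\{0<t\le a\}.$$
Then $\sum_i\chi_i(t-b_i-a)=\chi(t)$. On $[0,2a]$, define the probability densities
$$g_{i,0}=\frac1{2a},\qquad g_{i,1}=\frac{1+\nabla\chi_i}{2a}.$$
Both lie between $1/(4a)$ and $3/(4a)$. Their quantile functions $Q_{i,0},Q_{i,1}$ are $4a$-Lipschitz and vanish at zero.

*Step 2: tiles.* Use a regular grid of $k$ cubes, where $k$ is the largest $d$th power not exceeding $c_J'Ka^{-1/\beta}$. The small constant $c_J'$ is chosen in Step 3. On a cube with center $x_0$, let
$$z(x)=1-k\,(2\|x-x_0\|_\infty)^d .$$
This function vanishes on the boundary and is $2dk^{1/d}$-Lipschitz. It is uniform on $[0,1]$ when $x$ is uniform on the cube.

The *tile* with index $i$ and word $\xi\in\{0,1\}^J$ is
$$b_i+a(1+\xi_1+\dots+\xi_{J-1})\min(2z,1)+Q_{i,\xi_J}\bigl((2z-1)_+\bigr).\tag{11}$$
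It equals $b_i$ on the boundary and takes values in $[b_i,b_i+(J+2)a]\subset[\frac12,\Lambda]$. At each point it is an affine function of $\xi$. Its value at a uniform point has density at most $1/a$.

*Step 3: the random functions.* Let $\omega^*=\mu_{\min}a/(2J+6)$. Let $\omega$ be the largest multiple of $2^{J-1}k^{-1/d}$ not exceeding $\omega^*$. Since $s\le1$, we have $k^{-1/d}\le C_JK^{-1/d}a$. Thus $\omega\ge\omega^*/2$ for $K\ge K_J$.

Along the first coordinate, lay out $M$ slabs of width $\omega$, each followed by a connecting strip of width $\omega$. On the $i$th strip, $f_\pm$ rises linearly from $b_i$ to $b_{i+1}$, where $b_{M+1}:=\Lambda$. The total width is $2M\omega\le1/10$.

Split the cubes of slab $i$ into groups of $2^{J-1}$. Label the cubes of each group by the words $w$ of even weight. Let
$$\mathcal E_\pm=\{\xi:(-1)^{J-\sum\xi_l}=\pm1\}.$$
Under hypothesis $\pm$, each group independently draws $\zeta$ uniformly from $\mathcal E_\pm$. Its cube $w$ receives the tile with index $i$ and word $w\oplus\zeta$.

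Every group carries each word of $\mathcal E_\pm$ exactly once. The value density $\nu_\pm$ of the slabs and strips is therefore nonrandom. Almost every value is reached by at most $J+2$ slabs and one strip, so
$$\nu_\pm\le(J+3)\omega/a\le\mu_{\min}/2 .$$

After the last strip, continue both functions by the same decreasing function of $x_1$, running from $\Lambda$ to $1$ with value density $\mu-\nu_-$. This piece is $(2/\mu_{\min})$-Lipschitz and has width at most $1/2$. Set $f_\pm=1$ on the remainder. By construction, $f_-$ has load one.

Each $f_\pm$ is a $C_J$-Lipschitz function of $x_1$ plus bumps that vanish on cube boundaries. The bumps have height at most $C_Ja$ and Lipschitz constant at most $C_Jak^{1/d}$. The Hölder constant of $f_\pm$ is thus at most $C_J(1+ak^\beta)$. This is at most $K^\beta/2$ if $c_J'$ is small and $K_J$ is large.

*Step 4: the shape is exact.* Consider a group in slab $i$, and subtract its value density under $-$ from that under $+$. The parts of the tiles with $z\le1/2$ do not depend on $\xi_J$, so they cancel. The parts with $z>1/2$ give
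$$\frac1{2k}\sum_\xi(-1)^{J-\sum\xi_l}\,g_{i,\xi_J}\Bigl(t-b_i-a-a\sum_{l<J}\xi_l\Bigr)=\frac1{4ak}\,(\nabla^J\chi_i)(t-b_i-a).$$
Since $J\ge2$, this difference integrates to zero against $t$. So the integral of $f_\pm$ over each group is nonrandom and the same under both hypotheses. The same then holds for $Z$.

A slab contains $\omega k2^{1-J}$ groups. Summing over all groups and using (10), we get
$$\nu_+-\nu_-=\varepsilon\mu\quad\text{on }(1,\infty),\qquad \varepsilon=\frac{\omega\,\varepsilon_0}{2^{J+1}a}.$$
Thus $f_+$ has load exactly $1+\varepsilon$. The definitions give $\varepsilon\le1/100$. Since $\binom{M+J-1}{J}\le(e\Lambda/(Ja))^J$, they also give $\varepsilon\ge(c_0Ja)^J$, with $c_0$ independent of $J$.

*Step 5: indistinguishability.* Record for each observation which group it falls in, if any. This record is independent of the words and has the same law under both hypotheses. Given the record, the groups are independent. Observations outside the groups have the same law under both hypotheses.

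Consider a group holding $l$ observations. Their density relative to the uniform law on the group is
$$\mathbb E_\pm\prod_{o=1}^l\bigl(1+e_\zeta(x_o)\bigr),$$
where $1+e_\zeta$ is the function divided by its mean over the group. Here $e_\zeta$ is the same affine function of $\zeta$ under both hypotheses, and
$$|e_\zeta|\le\delta:=2(J+2)a\le\tfrac12 .$$

Under either hypothesis, any $J-1$ coordinates of $\zeta$ are independent fair bits. When the product is expanded, terms with fewer than $J$ factors $e_\zeta$ therefore have equal means. The two densities coincide if $l<J$. Otherwise they differ by at most $2^{l+1}\delta^J$. Each is at least $2^{-l}$. So their $\chi^2$-divergence, and hence their Kullback–Leibler divergence, is at most $4\cdot8^l\delta^{2J}\mathbf 1\{l\ge J\}$.

There are at most $k$ groups, each of probability at most $\pi=2^J\Lambda/k$. The divergence between the two full samples is therefore at most
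$$4k\delta^{2J}\sum_{l\ge J}\frac{(8N\pi)^l}{l!}\le4k\delta^{2J}(8N\pi)^Je^{8N\pi}.$$
For small $c_J$, the first bound in (3) gives $N\le k$, so this is at most $C_Ja^{2J}N^J/k^{J-1}$. The second bound in (3) makes it at most $1/2$. Pinsker's inequality finishes the proof. $\square$

### Proof of Theorem 5

Fix a large integer $M$ and put $M'=\lceil2IM\gamma/(1-\gamma)\rceil$. Since $2I\le\Lambda$, we have $M'\le M$. Let $Q$ be the quantile function of the probability density $2\mu$. It is Lipschitz, and $Q(0)=1$. For $1\le i\le M$, let $P_i$ be the quantile function of
$$\Bigl(1-\frac1M\Bigr)\mathrm{Unif}\Bigl[\frac{i-1}M,\frac iM\Bigr]+\frac1M\,\mathrm{Unif}[0,1].$$
It is $M$-Lipschitz and vanishes at zero.

Split a regular grid of $k$ cubes into groups of $M+M'$ cubes. In each group place the $M$ tiles $Q(P_i(z(x)))$, with $z$ as in the proof of Lemma 4, together with $M'$ tiles equal to one. Use an independent uniform permutation in each group.

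All tiles equal one on their boundaries. The resulting function has Hölder constant at most $CMk^\beta$, so for large $K$ we can choose a suitable $k\ge c_MK$ for which the domain is admissible. The $M$ mixtures above average to $\mathrm{Unif}[0,1]$, so the function has load $2M/(M+M')$. Its shape is exactly $\Sigma$, and
$$\gamma^T=\frac{M'}{M'+2IM}=\gamma+O(1/M).$$

All groups have the same normal mass and the same anomalous mass. The group indices of the training and test points are thus independent, uniform, and independent of the permutations. With probability at least $1-C_Mm/K$, the points $Y_0$ and $Y_1$ fall in two different groups that contain no training point. Given such group indices, their positions are independent of each other and of the labeled training data.

Averaged over the permutation, $Y_1$ is uniform on its group. The density of $Y_0$ relative to the uniform law on its group is
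$$\frac1{2IM}\sum_{i=1}^MQ\bigl(P_i(z(x))\bigr).$$
For $1/M\le z\le1-1/M$ we have $P_i(z)\in[(i-1)/M,i/M]$. Since $\int_0^1Q=2I$, this density is $1+O(1/M)$ there. It is bounded on the remaining fraction $2/M$ of the group.

Consequently, the joint law of the training data, $Y_0$ and $Y_1$ is within total variation $C/M+C_Mm/K$ of a law under which $Y_0$ and $Y_1$ are independent uniform points, independent of the data. Under that law every detector has AUC $1/2$ by symmetry. Letting $M\to\infty$ slowly enough proves the theorem. $\square$
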